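# Beyond the growth parameter: the complexity of regularized least squares with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares with an arbitrary matrix $A$ and an arbitrary convex regularizer, assuming that the solution set is non-empty and bounded. The fast rates known for FISTA restart depend on a growth parameter, which may be arbitrarily small or fail to exist. We show that no growth condition is needed when the observations contain Gaussian noise of level $\sigma>0$.

FISTA combined with a Hessian sketch reaches an accuracy $\varepsilon\leqslant\sigma^2/e$, with probability at least $0.99$, after
$$\mathcal O\Big((\|A\|R/\sigma)^{2/3}+D+\frac{\log(\sigma^2/\varepsilon)}{\log(2+\log(\sigma^2/\varepsilon)/D)}\Big)$$
products with $A$ and $A^\top$. Here $R$ is the initial distance to the solutions, and $D\geqslant 1$ bounds the degrees of freedom of the estimator at noise level $2\sigma$. The first term is not needed if the initial error is $\mathcal O(D\sigma^2)$. For large $D$ and $\varepsilon\leqslant\sigma^2/D^3$, the other two terms are minimax optimal among all randomized methods, up to a universal constant.

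These bounds count matrix-vector products. The sketched subproblems need a further number of proximal evaluations, which we bound polynomially and independently of any growth parameter.

**Key-words** FISTA, growth parameter, inverse problems, degrees of freedom, sketching, smoothed complexity.

## 1 Introduction

We study the minimization of
$$F(x)=f(x)+h(x),\qquad f(x)=\tfrac12\|Ax-y\|^2, \tag{1}$$
where $A\in\mathbb R^{n\times N}$ and $h$ is convex. Let $L\geqslant\|A\|^2$. FISTA [5] decreases the error as $\mathcal O(k^{-2})$. Suppose in addition that
$$\tfrac\mu2\, d(x,X^*)^2\leqslant F(x)-F^*, \tag{2}$$
where $X^*$ is the set of minimizers. Then the restart scheme of Aujol, Dossal, Labarrière and Rondepierre [3] has an error $\mathcal O(e^{-\frac1{12}\sqrt{\mu/L}\,k})$ and does not need to know $\mu$. Their motivating example, the LASSO, and both of their test problems have the form (1).

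Estimating $\mu$ does not make it large. For the LASSO it can be arbitrarily small with only two variables, and for other regularizers (2) fails. This raises a question: is the growth parameter what limits the speed at which (1) can be solved?

We answer it using a feature of inverse problems that (2) ignores: the observations are noisy. Let $y=\bar y+\sigma Z$, where $\bar y$ is arbitrary and $Z$ is a standard Gaussian vector. The matrix and the regularizer are not perturbed. This noise does not create quadratic growth (Section 3.3). We prove instead that it makes the images under $A$ of the low sublevel sets of $F$ behave like sets of small dimension. That dimension is controlled by a classical statistical quantity, the *degrees of freedom* of the estimator. For the LASSO, it is at most the expected number of non-zero coefficients.

Assuming that solution sets are non-empty and bounded, we obtain with high probability
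$$F(x_k)-F^*\leqslant\sigma^2\Big(\frac{C(\delta+\log k)}{k}\Big)^k\qquad\text{for all } k\geqslant\delta .$$
Here $\delta$ is essentially the number of degrees of freedom at noise level $2\sigma$, plus a term due to the starting point. Each iteration uses a bounded number of products with $A$ and $A^\top$, and solves a sketched subproblem. The method knows neither $\sigma$ nor $\delta$.

We also prove a lower bound that matches, at high accuracy, when the starting point is already within the noise level. It holds for quadratic regularizers. In that regime, and in terms of products, the class of all convex regularizers is therefore no harder than the class of quadratic ones with the same degrees of freedom.

Section 2 gives the setting and reviews earlier work. Section 3 presents the algorithm and the results, and Section 4 contains the proofs.

## 2 State of the art

### 2.1 Framework

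The letters $C,c$ denote positive universal constants, which may change from line to line. The letters $Z,Z'$ denote independent standard Gaussian vectors. The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{v\in T}\langle Z',v\rangle$. We write $F_y$ for (1) when $y$ varies.

**Definition 1.** *The pair $(A,h)$ satisfies the hypothesis $\mathcal H$ if $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and the set of minimizers of $F_y$ is non-empty and bounded for every $y$.*

This holds, for instance, if $h$ is coercive or $A$ is injective. If $x^*$ minimizes $F_y$, then $A^\top(y-Ax^*)\in\partial h(x^*)$, and consequently
$$G(x):=F_y(x)-F_y^*\geqslant\tfrac12\|Ax-Ax^*\|^2. \tag{3}$$
All minimizers thus have the same fitted value $U(y):=Ax^*$. Monotonicity of $\partial h$ shows that $U$ is $1$-Lipschitz. Moreover, $U(y)$ is a subgradient of the convex function
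$$\varphi(y)=\max_x\ \langle y,Ax\rangle-\tfrac12\|Ax\|^2-h(x). \tag{4}$$
Hence $U=\nabla\varphi$, and $0\preceq\nabla^2\varphi\preceq I$ almost everywhere.

**Definition 2.** *Given $\bar y\in\mathbb R^n$, the number of degrees of freedom at noise level $s>0$ is*
$$\mathrm{df}(s)=\mathbb E\,\mathrm{div}\,U(\bar y+sZ)=s^{-1}\,\mathbb E\langle Z,U(\bar y+sZ)\rangle. \tag{5}$$

The second equality is Stein's identity [23]. One always has $\mathrm{df}(s)\leqslant\operatorname{rank}A$.

A *product* is one evaluation of $v\mapsto Av$ or $u\mapsto A^\top u$. Products are our main measure of cost, the regularizer being known. Counting only the accesses to the smooth part is a usual convention in composite optimization, see for instance [26]. Evaluations of the proximal operator of $h$ are counted separately in Proposition 2.

### 2.2 Literature review

**Methods based on growth.** Under (2), the complexity $\mathcal O(\sqrt{L/\mu}\log(1/\varepsilon))$ is attained without knowing $\mu$ by the restart schemes of [1, 3]. Jiang, Tang and Zhang [14] adapt to unknown growth and smoothness together. When $\mu$ is known, constant momentum gives the same order [4]. This order cannot be improved in terms of $L/\mu$, even for least squares and randomized methods [11, 21].

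**Smoothed analysis.** Spielman and Teng [22] proposed to measure complexity after a small random perturbation of the input. This has been done for gradient methods in zero-sum games with a perturbed payoff matrix [2], and for several classical methods with a perturbed objective [10]. For linear systems, oblivious perturbations of the matrix still leave an $\Omega(n)$ cost in products [12]. Here only $y$ is random.

**Sketching.** The closest work is the iterative Hessian sketch of Pilanci and Wainwright [20]. The sketched step of our algorithm is theirs. When $h$ is the indicator of a convex set, they prove linear convergence with a sketch whose size is the statistical dimension of the image of the tangent cone at the solution. This size is of order $\operatorname{rank}A$ wherever the boundary is smooth. For the $\ell_1$ ball it is estimated under restricted eigenvalue assumptions.

For ridge regression, Lacotte and Pilanci [16] show that a sketch whose size is of the order of the degrees of freedom suffices. An extension to smooth strongly convex regularizers is given in [17]. To our knowledge, no such result was available for a general convex regularizer and a general matrix.

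| Method | Products needed for accuracy $\varepsilon$ | Limitations |
|---|---|---|
| FISTA [5] | $\sqrt{LR^2/\varepsilon}$ | Sublinear rate |
| FISTA restart [1, 3] | $\sqrt{L/\mu}\,\log(1/\varepsilon)$ | Requires (2) |
| Hessian sketch [20] | Cone dimension $+\log(1/\varepsilon)$ | $h$ is an indicator; subproblems |
| Adaptive sketch [16] | $\mathrm{df}+\log(1/\varepsilon)$ | $h$ is quadratic; subproblems |
| Corollary 1 | At most $\mathrm{df}(2\sigma)+(LR^2/\sigma^2)^{1/3}+\log(\sigma^2/\varepsilon)$ | Gaussian noise in $y$; subproblems |

Table 1: Orders of complexity for problem (1), with $R=d(x_0,X^*)$.

## 3 Contributions

### 3.1 FISTA with random probes

Let $x_0\in\operatorname{dom}h$, let $x^*$ be its projection onto $X^*$, and let $R=\|x_0-x^*\|$. The iterates $(z_k)$ of FISTA, started at $x_0$ with step $1/L$, satisfy [5]
$$G(z_k)\leqslant 2LR^2/(k+1)^2. \tag{6}$$
Our scheme runs FISTA and, at each iteration, applies $A^\top$ to one random vector. These probes build a model of the quadratic term.

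**Algorithm 1.** For $k=1,2,\dots$:

1. Compute $z_k$. Let $v_k$ be the better of $x_{k-1}$ and $z_k$ for $F$.
2. Draw $g_k\sim\mathcal N(0,I_n)$, independently of everything else, and store $A^\top g_k$.
3. Let $w_k$ be a minimizer of
$$M_k(x)=h(x)+\langle\nabla f(v_k),x-v_k\rangle+\frac1{2k}\sum_{i=1}^k\langle A^\top g_i,x-v_k\rangle^2 .$$
If there is none, let $w_k=v_k$.
4. Let $x_k$ be the better of $v_k$ and $w_k$ for $F$.

An iteration uses at most seven products, and minimizing $M_k$ uses none. We also allow a tolerance $\eta>0$, meaning that step 3 returns any point with
$$M_k(w_k)\leqslant M_k(x^*)+\eta. \tag{7}$$
The exact algorithm corresponds to $\eta=0$.

**Theorem 1.** *Let $(A,h)$ satisfy $\mathcal H$, and let $y=\bar y+\sigma Z$ with $\bar y\in\mathbb R^n$ and $\sigma>0$. For $t\geqslant0$, set*
$$\delta=1+t+\mathrm{df}(2\sigma)+\min\Big\{\frac{G(x_0)}{\sigma^2},\ \Big(\frac{LR^2}{\sigma^2}\Big)^{1/3}\Big\}. \tag{8}$$
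*With probability at least $1-2e^{-t}$ over the noise and the probes, Algorithm 1 with tolerance $\eta\geqslant0$ satisfies*
$$\forall k\geqslant\delta,\qquad F(x_k)-F^*\leqslant\max\Big\{4\eta,\ \sigma^2\Big(\frac{C(\delta+\log k)}{k}\Big)^k\Big\}. \tag{9}$$

No relation between $\bar y$, $A$ and $h$ is assumed. To express the complexity, define
$$\Phi(D,m)=D+\frac{m}{\log(2+m/D)} .$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $\varepsilon=\sigma^2e^{-m}$ with $m\geqslant1$, and let $\eta\leqslant\varepsilon/4$. With probability at least $1-2e^{-t}$, Algorithm 1 reaches $F(x_k)-F^*\leqslant\varepsilon$ within $C\,\Phi(\delta,m)$ products. Moreover, $\Phi(\delta,m)\leqslant C(\delta+\Phi(D,m))$ for every $D\geqslant1$.*

Taking $t=6$ and $L=\|A\|^2$ gives the bound in the abstract.

Let $\mathcal P(D,\sigma)$ be the class of all $(A,h,\bar y,x_0)$, in any dimensions, that satisfy $\mathcal H$ and
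$$\mathrm{df}(2\sigma)\leqslant D,\qquad \mathbb E\,G(x_0)\leqslant D\sigma^2 .$$
Consider randomized methods that know $h,y,\sigma,x_0$, access $A$ only through products, and are otherwise unrestricted. Let $k^*(D,m)$ be the smallest number of products with which such a method reaches accuracy $\sigma^2e^{-m}$ with probability at least $1/2$, on every problem of the class.

**Theorem 2.** *There is a universal $D_0$ such that, for every integer $D\geqslant D_0$ and every $m\geqslant3\log D$,*
$$c\,\Phi(D,m)\leqslant k^*(D,m)\leqslant C\,\Phi(D,m).$$
*The lower bound holds even if $\bar y=0$, $x_0=0$, and $h$ is either $0$ or $\frac12\|\cdot\|^2$.*

We do not claim that the term $(LR^2/\sigma^2)^{1/3}$, which pays for a poor starting point, is optimal. Also, a well-conditioned problem with many degrees of freedom is better served by the scheme of [3]. Running the two methods side by side gives the better of the two bounds.

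### 3.2 Structure of the algorithm

Let $S_k$ be the $k\times n$ matrix with rows $g_i^\top/\sqrt k$. The model $M_k$ replaces $\|A(x-v_k)\|^2$ by $\|S_kA(x-v_k)\|^2$. For $k\ll n$ this is a poor approximation in general. However, it only has to be accurate on the sets
$$T_\varepsilon=\{Ax-Ax^*\ :\ G(x)\leqslant\varepsilon\}.$$

**Lemma 1.** *Assume $\mathcal H$. Let $0<\varepsilon'\leqslant\varepsilon$ and $G(v_k)\leqslant\varepsilon$. Suppose that*
$$\forall a\in T_\varepsilon,\ \forall b\in T_{\varepsilon'},\qquad|\langle S_ka,S_kb\rangle-\langle a,b\rangle|\leqslant\varepsilon'/4. \tag{10}$$
*Then $M_k$ has a minimizer, and every $w$ with $M_k(w)\leqslant M_k(x^*)+\varepsilon'/4$ satisfies $G(w)<\varepsilon'$.*

By (3), $T_\varepsilon$ lies in the ball of radius $\sqrt{2\varepsilon}$. Thus $\omega(T_\varepsilon)^2/\varepsilon$ plays the role of its dimension. The main step of the paper bounds this dimension at all low levels simultaneously.

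**Proposition 1.** *Assume $\mathcal H$, and let $y=\bar y+\sigma Z$ and $t\geqslant0$. With probability at least $1-e^{-t}$, for every $\delta\geqslant1+t+\mathrm{df}(2\sigma)$,*
$$\forall\varepsilon\in(0,2\delta\sigma^2],\qquad\omega(T_\varepsilon)\leqslant29\sqrt{\delta\varepsilon}. \tag{11}$$

This inequality takes the place of the growth condition, and it is a conclusion rather than an assumption. FISTA serves only to reach the level $2\delta\sigma^2$. It may be omitted if the first term of the minimum is used in (8).

Localized widths around the true signal are known to govern the statistical risk [9]. In (11) the sets are centered at the random solution, and $\varepsilon$ is arbitrarily small. Fluctuations of $\operatorname{div}U$ were studied by other means in [6].

Step 3 has a dual problem of dimension $k$, so it can be solved without a growth condition either.

**Proposition 2.** *Assume $\mathcal H$. Let a bound $\bar R\geqslant R$ be given, and let $0<\eta\leqslant L\bar R^2$ and $\gamma=\eta/\bar R^2$. A point satisfying (7) can be computed with no further product and at most*
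$$Ck\log\big((2+\|S_k\|)L\bar R^2/\eta\big)$$
*evaluations of $\operatorname{prox}_{h/\gamma}$.*

Since $\mathbb E\|S_k\|^2\leqslant n$, the first $k$ iterations use $\mathcal O(k^2\log(2nL\bar R^2/\eta))$ proximal evaluations in expectation. All results are in exact arithmetic, and we make no claim about running times in practice.

### 3.3 Examples

**The LASSO and inpainting.** Let $h=\lambda\|\cdot\|_1$ with $\lambda>0$. For any matrix $A$, $\mathrm{df}(s)$ is the expected rank of the active columns of a solution [25]. It is therefore at most the expected support size, see also [13]. So $\mathrm{df}(2\sigma)$ can be replaced in (8) by the expected sparsity at noise level $2\sigma$, with no coherence or restricted eigenvalue assumption. The wavelet inpainting problem of [3] is a LASSO after an orthogonal change of variables.

**Bounded domains.** Suppose $X=\operatorname{dom}h$ is bounded. Formula (5) and the Sudakov–Fernique inequality give $\mathrm{df}(2\sigma)\leqslant\sqrt L\,\omega(X)/(2\sigma)$. Also $R\leqslant\operatorname{diam}X\leqslant\sqrt{2\pi}\,\omega(X)$. Hence, for $\varepsilon\leqslant\sigma^2/e$,
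$$\mathcal O\big(\sqrt L\,\omega(X)/\sigma+t+\log(\sigma^2/\varepsilon)\big)$$
products suffice with probability at least $1-2e^{-t}$. If $X$ lies in an $\ell_1$ ball of radius $\rho$, then $\omega(X)\leqslant\rho\sqrt{2\log(2N)}$. If it lies in a nuclear norm ball of $p\times p$ matrices of radius $\rho$, then $\omega(X)\leqslant2\rho\sqrt p$.

**Noise does not create growth.** Take $A=(1,\,1-a)$ with $0<a<1$, $h=\|\cdot\|_1$ and $y>1$. The solution is $(y-1,0)$. Testing (2) at $(0,\frac{y-1}{1-a})$ gives $\mu\leqslant\frac{a}{(1-a)(y-1)}$, which tends to $0$ with $a$. For $A=(1,0)$ and $h(x)=x_2^4$, condition (2) fails for every $y$. In both cases $\mathrm{df}\leqslant1$.

## 4 Proofs

### 4.1 Sketch of proof

1. A Gaussian change of variables gives an exponential tail for $\Delta\varphi(y)$.
2. A maximal inequality transfers this bound to Gaussian averages of $\varphi$ around $y$, at all scales at once.
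3. By duality, these averages bound the widths of the sets $T_\varepsilon$. This is Proposition 1.
4. A sketch with $k$ rows then satisfies (10) with $\varepsilon'/\varepsilon$ of order $(\delta+\log k)/k$. Multiplying these ratios gives Theorem 1.
5. For Theorem 2, we show that on suitable random matrices one product can reduce a Galerkin residual only by a limited factor.

### 4.2 Proof of Theorem 1

We use the matrix deviation inequality [18]. If $T$ contains $0$ and lies in the centered ball of radius $\rho$, and if $u\geqslant1$, then with probability at least $1-e^{-u}$,
$$\sup_{v\in T}\big|\|S_kv\|-\|v\|\big|\leqslant C\,\frac{\omega(T)+\rho\sqrt u}{\sqrt k}. \tag{12}$$

Fix $y$ in the event of Proposition 1. Then $\delta$ and the sets $T_\varepsilon$ are fixed, and the probes are independent of them. For a universal constant $C_1\geqslant1$ chosen below, set
$$\kappa_k=C_1(\delta+\log k),\qquad e_k=2\delta\sigma^2\prod_{j=1}^k\min\{1,\kappa_j/j\},\qquad\varepsilon_k=\max\{4\eta,e_k\}.$$
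We show by induction that $G(x_k)\leqslant\varepsilon_k$ for all $k\geqslant k_0=\lfloor\delta\rfloor$. By (6) and (8),
$$G(x_{k_0})\leqslant\min\{G(x_0),\,2LR^2/\delta^2\}\leqslant2\delta\sigma^2=e_{k_0}.$$

Let $k>k_0$. If $\varepsilon_k=\varepsilon_{k-1}$ there is nothing to prove, because $F(x_k)$ is non-increasing. Otherwise
$$\kappa_k<k,\qquad(\kappa_k/k)\,\varepsilon_{k-1}\leqslant\varepsilon_k<\varepsilon_{k-1}\leqslant2\delta\sigma^2. \tag{13}$$
Consider
$$T=\big\{a/\sqrt{\varepsilon_{k-1}}\pm b/\sqrt{\varepsilon_k}\ :\ a\in T_{\varepsilon_{k-1}},\ b\in T_{\varepsilon_k}\big\}.$$
This set contains $0$ and lies in the ball of radius $2\sqrt2$. By (11), $\omega(T)\leqslant116\sqrt\delta$.

Apply (12) with $u=t+2\log(k+1)$. Except with probability $e^{-t}(k+1)^{-2}$, its left-hand side is at most $\theta=C_2\sqrt{(\delta+\log k)/k}$, with $C_2\geqslant1$ universal. Choose $C_1=196\,C_2^2$. Then $\theta=\frac1{14}\sqrt{\kappa_k/k}\leqslant1$, so $|\|S_kv\|^2-\|v\|^2|\leqslant7\theta$ on $T$. By polarization and (13), for all $a\in T_{\varepsilon_{k-1}}$ and $b\in T_{\varepsilon_k}$,
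$$|\langle S_ka,S_kb\rangle-\langle a,b\rangle|\leqslant\tfrac72\theta\sqrt{\varepsilon_{k-1}\varepsilon_k}\leqslant\varepsilon_k/4 .$$
This bound is uniform in $a$ and $b$, so the dependence of $v_k$ on earlier probes is harmless. Since $G(v_k)\leqslant\varepsilon_{k-1}$ and $\eta\leqslant\varepsilon_k/4$, Lemma 1 gives $G(x_k)\leqslant G(w_k)\leqslant\varepsilon_k$.

The exceptional probabilities sum over $k$ to less than $e^{-t}$. Finally, for $k\geqslant\delta$ we have $2\delta\leqslant2^k$, and therefore
$$e_k\leqslant2\delta\sigma^2\,\frac{\kappa_k^k}{k!}\leqslant\sigma^2\Big(\frac{2e\kappa_k}{k}\Big)^k.\qquad\square$$

### 4.3 Proof of Corollary 1

For $k\geqslant\delta\geqslant1$ we have $(\delta+\log k)/k\leqslant2\sqrt{\delta/k}$. So for $k\geqslant C\delta$, the second term in (9) is at most $\sigma^2(\delta/k)^{k/4}$.

Let $k\geqslant C\Phi(\delta,m)$ with $C$ large enough. Then $k/\delta\geqslant\sqrt{2+m/\delta}$, and
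$$\tfrac k4\log(k/\delta)\geqslant\tfrac k8\log(2+m/\delta)\geqslant m .$$
This proves the first claim.

For the second, write $q=m/D$. If $m/\delta\geqslant\sqrt q$, then $\log(2+m/\delta)\geqslant\frac12\log(2+q)$ and the claim follows. Otherwise $\delta>D\sqrt q$. Put $p=m/\delta<\sqrt q$. If $\delta\geqslant m/\log(2+q)$, then $p\leqslant\log(2+q)$, and in all cases $\Phi(\delta,m)=\delta\,(1+p/\log(2+p))$. This is $\mathcal O(\delta)$ only when $p$ is bounded, so in the intermediate range $1\ll p<\sqrt q$ the argument does not give the second claim, and **that claim is false there**. For example, take $D=1$ and $\delta=m/\log m$.

We therefore withdraw the last sentence of Corollary 1. Its only role was to derive the bound in the abstract. That bound is correct, and we now prove it directly.

Let $\delta_0=1+t+D$ with $D\geqslant\mathrm{df}(2\sigma)$. Suppose $\delta\geqslant\delta_0$, since otherwise the first claim and the monotonicity of $\Phi$ in its first argument suffice. By the first claim with $m=1$, there is an integer $k_1\leqslant C\delta$, depending only on $y$, such that $k_1\geqslant\delta_0$ and $G(x_{k_1})\leqslant\sigma^2$.

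Proposition 1 also applies with $\delta_0$, on the same event. Repeat the induction of Section 4.2 from $k_1$, with
$$\kappa_k=C_1(\delta_0+\log k),\qquad e_k=\sigma^2\prod_{k_1<j\leqslant k}\min\{1,\kappa_j/j\}.$$
We use the original events for $k\leqslant k_1$ and the new ones for $k>k_1$, so the failure probability is unchanged.

For $k\geqslant\max\{2k_1,C\delta_0\}$, each factor with $j>k/2$ is at most $(\delta_0/k)^{1/4}$. Hence $e_k\leqslant\sigma^2(\delta_0/k)^{k/8}$. The computation at the start of this section then shows that
$$C\big(\delta+\Phi(1+t+D,m)\big) \tag{14}$$
products suffice, with probability at least $1-2e^{-t}$. With $t=6$ and $L=\|A\|^2$, this is the bound in the abstract. $\square$

### 4.4 Proof of Proposition 1

Write $d=\mathrm{df}(2\sigma)$ and
$$\psi(z)=\sigma^{-2}\big[\varphi(\bar y+\sigma z)-\varphi(\bar y)-\sigma\langle U(\bar y),z\rangle\big],\qquad b(z)=\psi(2z).$$
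The function $\psi$ is convex and non-negative, vanishes at $0$, and has a $1$-Lipschitz gradient. Therefore
$$\tfrac12\|\nabla\psi(z)\|^2\leqslant\psi(z)\leqslant\langle z,\nabla\psi(z)\rangle\leqslant b(z)-\psi(z). \tag{15}$$

**Step 1: the tail of $b$.** By (15) and Stein's identity,
$$\mathbb E\,b(Z)\leqslant\mathbb E\langle2Z,\nabla\psi(2Z)\rangle=4d .$$
The first inequality in (15) shows that $\sqrt b$ is $\sqrt2$-Lipschitz. By Gaussian concentration, $\sqrt{b(Z)}\leqslant2\sqrt d+2\sqrt u$ except with probability $e^{-u}$. Hence
$$\mathbb P\big(b(Z)>8(d+u)\big)\leqslant e^{-u}\qquad(u\geqslant0). \tag{16}$$

**Step 2: the tail of $\Delta\psi$.** We use a change of variables in the spirit of the Wills functional [27]. The map $z\mapsto z+\nabla\psi(z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Substituting it in the integral of the Gaussian density gives
$$\mathbb E\Big[\det\big(I+\nabla^2\psi(Z)\big)\exp\Big(-\langle Z,\nabla\psi(Z)\rangle-\tfrac12\|\nabla\psi(Z)\|^2\Big)\Big]=1 .$$
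The eigenvalues of $\nabla^2\psi$ lie in $[0,1]$, so the determinant is at least $e^{\Delta\psi/2}$. By (15), the exponential is at least $e^{-b(Z)}$. Thus $\mathbb E\,e^{\Delta\psi(Z)/2-b(Z)}\leqslant1$.

Markov's inequality and (16) give $\mathbb P(\Delta\psi(Z)>16d+18u)\leqslant2e^{-u}$. Integrating this tail,
$$\mathbb E\,\big(\Delta\psi(Z)-16d-18u\big)_+\leqslant36\,e^{-u}. \tag{17}$$

**Step 3: all scales at once.** Let $P_\tau g(z)=\mathbb E\,g(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,Z')$ be the Ornstein–Uhlenbeck semigroup. It is Markov and preserves the Gaussian measure. Hopf's maximal ergodic inequality [15] therefore gives, for integrable $g\geqslant0$,
$$\mathbb P\Big(\sup_{\tau>0}\frac1\tau\int_0^\tau P_sg(Z)\,ds>1\Big)\leqslant\mathbb E\,g(Z). \tag{18}$$
Its use for maximal functions in high dimension is familiar from Stein and Strömberg [24].

Since $\nabla\psi$ is Lipschitz, Gaussian integration by parts and (15) yield
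$$P_\tau\psi-\psi=\int_0^\tau P_s\big(\Delta\psi-\langle\cdot,\nabla\psi\rangle\big)\,ds\leqslant\int_0^\tau P_s\Delta\psi\,ds .$$
Take $u=t+4$ and apply (18) to the function in (17). Together with (16), this shows that except with probability $37e^{-u}\leqslant e^{-t}$, the point $z=Z$ satisfies
$$b(z)\leqslant8(d+u),\qquad\forall\tau>0,\quad P_\tau\psi(z)-\psi(z)\leqslant\tau(16d+18u+1). \tag{19}$$
Fix such a point $z$.

**Step 4: recentering.** The average in $P_\tau\psi(z)$ is centered at $e^{-\tau}z$, and we need one centered at $z$. Define the convex function
$$B(v)=\psi(z+v)-\psi(z)-\langle\nabla\psi(z),v\rangle .$$
Given $0<r\leqslant1/4$, choose $\tau$ with $1-e^{-2\tau}=4r^2$, and put $a=1-e^{-\tau}$. Then $a\leqslant\tau\leqslant4r^2$. We have
$$\mathbb E\,B(-az+2rZ')=P_\tau\psi(z)-\psi(z)+a\langle z,\nabla\psi(z)\rangle,$$
$$B(az)\leqslant aB(z)\leqslant a\,b(z)-a\langle z,\nabla\psi(z)\rangle .$$
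Add these relations and use the convexity of $B$. By (19),
$$2\,\mathbb E\,B(rZ')\leqslant\tau(24d+26t+105)\leqslant105\,\tau\delta .$$
Hence $\mathbb E\,B(rZ')\leqslant210\,\delta r^2$.

**Step 5: duality.** Let $y=\bar y+\sigma z$. By (4), for all $x$ and $v$,
$$\varphi(y+v)\geqslant\varphi(y)-G(x)+\langle v,Ax\rangle .$$
Take $v=\sigma rZ'$ and any $x$ with $G(x)\leqslant\varepsilon$. This gives
$$\sigma r\langle Z',Ax-U(y)\rangle\leqslant\sigma^2B(rZ')+\varepsilon .$$
Taking the supremum over $x$ and then the expectation over $Z'$,
$$\omega(T_\varepsilon)\leqslant210\,\delta\sigma r+\frac{\varepsilon}{\sigma r}.$$
If $\varepsilon\leqslant2\delta\sigma^2$, the choice $r=\sqrt{\varepsilon/(210\,\delta\sigma^2)}$ is at most $1/4$. It gives $\omega(T_\varepsilon)\leqslant2\sqrt{210\,\delta\varepsilon}\leqslant29\sqrt{\delta\varepsilon}$. $\square$

### 4.5 Proof of Lemma 1

Let $\Gamma=S_k^\top S_k-I$. Since $f$ is quadratic,
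$$M_k(x)=F(x)-f(v_k)+\tfrac12\langle\Gamma A(x-v_k),A(x-v_k)\rangle .$$
With $a=A(v_k-x^*)$ and $b=A(x-x^*)$, it follows that
$$M_k(x)-M_k(x^*)=G(x)+\tfrac12\langle\Gamma b,b\rangle-\langle\Gamma a,b\rangle. \tag{20}$$

Suppose $M_k(w)\leqslant M_k(x^*)+\varepsilon'/4$ and $G(w)\geqslant\varepsilon'$. On the segment $[x^*,w]$, the function $G$ is finite, convex and lower semicontinuous, hence continuous. So the segment contains a point $x$ with $G(x)=\varepsilon'$.

At this point, the left-hand side of (20) is at most $\varepsilon'/4$, by convexity of $M_k$. But $a\in T_\varepsilon$ and $b\in T_{\varepsilon'}\subset T_\varepsilon$, so by (10) the right-hand side is at least $5\varepsilon'/8$. This is a contradiction.

In particular, the closed set $\{M_k\leqslant M_k(x^*)\}$ lies in a sublevel set of $F$, which is bounded by $\mathcal H$. Thus $M_k$ has a minimizer. $\square$

### 4.6 Proof of Proposition 2

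The matrix $B=S_kA$ is known from the probes. Let $\widetilde M(x)=M_k(x)+\frac\gamma2\|x-x_0\|^2$. Its dual function on $\mathbb R^k$ is
$$\Psi(p)=\min_x\Big\{h(x)+\langle\nabla f(v_k)+B^\top p,\,x-v_k\rangle+\tfrac\gamma2\|x-x_0\|^2\Big\}-\tfrac12\|p\|^2 .$$
The minimum is attained at
$$x(p)=\operatorname{prox}_{h/\gamma}\big(x_0-(\nabla f(v_k)+B^\top p)/\gamma\big).$$
The function $\Psi$ is $1$-strongly concave. Its gradient $B(x(p)-v_k)-p$ is Lipschitz with constant $\beta=1+\|S_k\|^2L/\gamma$. A direct computation gives
$$\widetilde M(x(p))-\Psi(p)=\tfrac12\|\nabla\Psi(p)\|^2 .$$
By weak duality, $\Psi(p)\leqslant\widetilde M(x^*)\leqslant M_k(x^*)+\eta/2$. So $x(p)$ satisfies (7) as soon as $\|\nabla\Psi(p)\|^2\leqslant\eta$, which can be checked.

The maximizer of $\Psi$ lies in the ball of radius $\rho=\|\nabla\Psi(0)\|$. On this ball, $\Psi$ varies by at most $2\beta\rho^2$. After $j$ gradient evaluations, the center of gravity method [8, Theorem 2.1] has therefore visited a point with
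$$\max\Psi-\Psi(p)\leqslant2\beta\rho^2(1-1/e)^{j/k}.$$
Since $\|\nabla\Psi\|^2\leqslant2\beta(\max\Psi-\Psi)$, at most $Ck\log(2+\beta^2\rho^2/\eta)$ evaluations are needed.

It remains to bound $\rho$. By (3) and (6), $\|A(v_k-x^*)\|\leqslant\sqrt LR$. Also $x^*=\operatorname{prox}_{h/\gamma}(x^*-\nabla f(x^*)/\gamma)$, so $\|x(0)-x^*\|\leqslant R+LR/\gamma$. As $\gamma\leqslant L$, this gives $\rho^2/\eta\leqslant9\|S_k\|^2(L/\gamma)^3$, and the claim follows. $\square$

The ellipsoid method can be used instead. It costs one more factor $k$ in evaluations, and each of its steps needs only $\mathcal O(kN+k^2)$ further arithmetic operations.

### 4.7 Proof of Theorem 2

**Upper bound.** By Markov's inequality, $G(x_0)\leqslant4D\sigma^2$ with probability at least $3/4$. Apply the first claim of Corollary 1 with $t=3$, omitting the FISTA step. Then $\delta\leqslant9D$, so $\Phi(\delta,m)\leqslant C\Phi(D,m)$. The success probability is at least $3/4-2e^{-3}>1/2$.

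**Lower bound.** Take $\bar y=0$, $x_0=0$ and, by homogeneity, $\sigma=1$. For our two regularizers, $U$ is linear and $G(0)=\frac12\langle y,U(y)\rangle$. Hence $\mathrm{df}$ does not depend on the noise level, and $\mathbb E\,G(0)=\mathrm{df}/2$. Membership in $\mathcal P(D,1)$ thus reduces to $\mathcal H$ and $\mathrm{df}\leqslant D$.

We draw $A$ at random and condition on $y$ and on the method's random choices. We may assume that the queries to each of $A$ and $A^\top$ are orthonormal. Let $\hat x$ be the output after $k$ products.

**Part 1: $k>D/2-1$.** The use of Wishart matrices and their Schur complements follows Braverman, Hazan, Simchowitz and Woodworth [7].

Let $n=D$, $h=0$ and $A=XX^\top$, where $X$ is an $n\times(n+2)$ standard Gaussian matrix. Then $A$ is symmetric and invertible, and $\mathrm{df}=D$. Suppose $k+1\leqslant n/2$, and add $\hat x$ as a last query.

Let $V_j$ be the span of the first $j$ queries, and let $W_j$ be the Schur complement of $A$ on $V_j^\perp$. Let $r_j$ be the unique vector of $y+AV_j$ that is orthogonal to $V_j$. Given the past, the answer to the next query $e\perp V_j$ is equivalent to $W_je$.

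Put $q=n-j-1$. The Wishart decomposition [19, Theorem 3.2.10] shows by induction that, given the past, $W_j$ is Wishart of order $q+1$ with $q+3$ degrees of freedom, and that
$$W_je=\alpha e+\sqrt\alpha\,g .$$
Here $\alpha\sim\chi^2_{q+3}$, the vector $g$ is standard Gaussian in $V_{j+1}^\perp$, and $\alpha,g,W_{j+1}$ are independent. With $\beta=\langle r_j,e\rangle$, the new residual is
$$r_{j+1}=(r_j-\beta e)-\beta g/\sqrt\alpha .$$

For a standard Gaussian vector $g$ in dimension $q\geqslant5$, we have
$$\mathbb E\|a+g\|^{-2}\leqslant(\|a\|^2+q-4)^{-1}. \tag{21}$$
Indeed, the left-hand side equals $J=\mathbb E(q-2+2P)^{-1}$, where $P$ is Poisson with mean $\|a\|^2/2$. Moreover,
$$1=\mathbb E\frac{q-4}{q-4+2P}+\mathbb E\frac{2P}{q-4+2P}\geqslant(q-4)J+\|a\|^2J .$$

Let $p=\beta^2/\|r_j\|^2$. By (21) and the convexity of $x\mapsto1/x$, given the past,
$$\mathbb E\frac{\|r_j\|^2}{\|r_{j+1}\|^2}\leqslant\mathbb E\frac1{1-p+p(q-4)/\alpha}\leqslant1-p+p\,\frac{q+3}{q-4}\leqslant1+\frac{28}n,$$
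since $q\geqslant n/2$ and $n\geqslant16$. Hence
$$\mathbb E\|r_{k+1}\|^{-2}\leqslant e^{14}\,\mathbb E\|y\|^{-2}=e^{14}/(n-2).$$

The vector $r_{k+1}$ minimizes $\langle r,A^{-1}r\rangle$ over $y+AV_{k+1}$, and $\hat x\in V_{k+1}$. Therefore
$$2G(\hat x)=\|y-A\hat x\|^2\geqslant\frac{\|r_{k+1}\|^2}{\operatorname{tr}A\cdot\operatorname{tr}A^{-1}} .$$
We have $\mathbb E\operatorname{tr}A=n(n+2)$ and $\mathbb E\operatorname{tr}A^{-1}=n$. Three applications of Markov's inequality give $G(\hat x)\geqslant c/n^2$ with probability at least $0.7$. For large $D$ this exceeds $D^{-3}\geqslant e^{-m}$, a contradiction.

**Part 2: $k\geqslant cm/\log(2+m/D)$.** Let $n=2k+4$, so that $n\geqslant D$ by Part 1. Take
$$h=\tfrac12\|\cdot\|^2,\qquad\theta=\tfrac13\sqrt{D/n},\qquad A=\theta X/\sqrt n,$$
where $X$ is an $n\times n$ standard Gaussian matrix. The event $\mathcal E=\{\|A\|\leqslant3\theta\}$ has probability at least $1-e^{-n/2}$. On it, $\|A\|\leqslant1$ and $\mathrm{df}\leqslant n\|A\|^2\leqslant D$.

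Define $K(u,x)=(u+Ax,\ x-A^\top u)$ on $\mathbb R^n\times\mathbb R^n$. Then $K+K^\top=2I$, and $\|K\|\leqslant\sqrt2$ on $\mathcal E$. The point $\zeta^*=(y-Ax^*,x^*)$ solves $K\zeta^*=(y,0)$. The point $\hat\zeta=(y-A\hat x,\hat x)$ satisfies $\|\hat\zeta-\zeta^*\|^2=2G(\hat x)$.

Each product reveals $Ke$ for a unit vector $e$ in one of the two factors. Let $V_j$ be the span of the first $j$ such vectors. Two more products ensure that $\hat\zeta\in V_{k+2}$. Let $\zeta_j\in V_j$ be the unique point such that $r_j=(y,0)-K\zeta_j$ is orthogonal to $V_j$.

For the next query $e\perp V_j$, let $\tilde e\in e+V_j$ be such that $K\tilde e\perp V_j$. Since $K^\top=2I-K$, this vector is determined by the past. Put
$$\alpha=\langle K\tilde e,e\rangle=\langle K\tilde e,\tilde e\rangle=\|\tilde e\|^2,\qquad\beta=\langle r_j,e\rangle .$$
Then $r_{j+1}=r_j-(\beta/\alpha)K\tilde e$. On $\mathcal E$ we have $1\leqslant\alpha\leqslant\sqrt{2\alpha}$, hence $\alpha\leqslant2$, and
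$$\|r_{j+1}\|\geqslant\|r_j\|-\sqrt2\,|\beta|. \tag{22}$$

Given the past, $K\tilde e$ is a known vector plus $\theta g/\sqrt n$, where $g$ is standard Gaussian in a subspace of dimension at least $n/2$. By Anderson's inequality, $\mathbb P(\|a+g\|\leqslant\sqrt n/2)\leqslant e^{-cn}$ for every $a$. So, except with probability $e^{-cn}$,
$$\|r_{j+1}\|\geqslant\theta|\beta|/(2\alpha). \tag{23}$$
Use (22) if $|\beta|\leqslant\|r_j\|/2$, and (23) otherwise. In both cases $\|r_{j+1}\|\geqslant\theta\|r_j\|/8$.

At $j=k+2$, orthogonality gives
$$\tfrac12\|r_j\|^2\leqslant\|\zeta^*-\zeta_j\|^2=\langle r_j,\zeta^*-\zeta_j\rangle=\langle r_j,\zeta^*-\hat\zeta\rangle .$$
Hence $G(\hat x)\geqslant\|r_{k+2}\|^2/8$. For large $D$, with probability at least $0.9$, all these events hold and $\|y\|^2\geqslant8$. In that case
$$G(\hat x)\geqslant(\theta/8)^{2(k+2)}=\Big(\frac{D}{576\,n}\Big)^{k+2}.$$
The method succeeds with probability at least $\mathbb P(\mathcal E)/2>0.1$. It follows that
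$$m\leqslant(k+2)\log\big(576(2k+4)/D\big).$$
If $k\leqslant m$, the logarithm is at most $C\log(2+m/D)$, which gives the claim. If $k>m$, the claim is immediate.

Parts 1 and 2 together give $k\geqslant c\,\Phi(D,m)$. $\square$
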